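# Projected incrementally scattering passive systems on smooth nonconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far convexity can be relaxed in the projection theorem of Singh, Fueyo and Weiss, for constraints that keep $n$ independent continuous linear functionals of the state in a compact connected domain $K_0\subset\mathbb R^n$ with smooth boundary. The projected system is well-posed for every incrementally scattering passive system on a Hilbert space, and every choice of the functionals, if and only if $K_0$ is star-shaped. For every other such $K_0$ we construct a nonlinear passive system whose projection, with zero input, acquires infinite energy in finite time. For linear passive systems, star-shapedness is not needed if the functionals are Hölder continuous of exponent $1/2$ along the unconstrained trajectories, uniformly for data of bounded energy. This covers point displacements of a string. The exponent is sharp: for every smaller exponent, we give four functionals of a lossless transport equation whose restriction to a spherical shell causes blow-up.

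## 1. Introduction

The subject of this paper is the effect of nonconvex state constraints on infinite dimensional passive systems. Let $\Sigma$ be an incrementally scattering passive system whose input, state and output spaces $U,X,Y$ are real Hilbert spaces. Its regular trajectories obey
$$\frac{d^+}{dt}x(t)\in[A\&B]\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad y(t)=[C\&D]\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\tag{1}$$
and any two trajectories satisfy, with $C=1$,
$$\|x_1(\tau)-x_2(\tau)\|^2+\int_0^\tau\|y_1-y_2\|^2dt\le C\Big(\|x_1(0)-x_2(0)\|^2+\int_0^\tau\|u_1-u_2\|^2dt\Big).\tag{2}$$
For $K\subset X$, the projected system $\Sigma^K$ is obtained by projecting the velocities in (1) onto the tangent cones of $K$. Singh, Fueyo and Weiss [1] proved that if $K$ is closed and convex with nonempty interior, then $\Sigma^K$ is well-posed and incrementally scattering passive. In their applications,
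$$K=\{x\mid Px\in K_0\},\tag{3}$$
where $P:X\to\mathbb R^n$ consists of independent continuous linear functionals.

**Our aim** is to find the limit of this theorem when $K_0$ is a *smooth body*, meaning the closure of a bounded connected open set with $C^\infty$ boundary. Incremental passivity can be lost on every nonconvex smooth body (Remark 4.3), so the question concerns well-posedness. We prove three results.

- Every $\Sigma$ has a well-posed projection, for every $P$, if and only if $K_0$ is star-shaped (Theorem 5.1). Otherwise the energy $\|x(t)\|^2$ can become infinite in finite time.
- If $\Sigma$ is linear and $Px(t)$ has a uniform modulus of continuity $\omega$ with $\int_0^1\omega(t)^{-2}dt=\infty$, then every smooth body is allowed (Theorem 5.2).
- The admissible modulus $Ct^{1/2}$ cannot be replaced by $Ct^\beta$ for any $\beta<1/2$, even for a unitary group (Theorem 7.1).

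The counterexamples for general $K_0$ are nonlinear, while the linear counterexample uses a spherical shell in $\mathbb R^4$. We do not decide whether a linear counterexample exists for every body that is not star-shaped.

Projected differential inclusions on nonconvex subsets of $\mathbb R^n$ go back to Cornet [2]. For Lipschitz vector fields on a Hilbert space, uniform prox-regularity of $K$ gives global solutions, see Adly, Hantoute and Nguyen [3]. Local conditions on the boundary also suffice for the reflection of continuous paths [4, 5, 6]. These theories admit every smooth body, and our examples show that they do not extend to densely defined maximal dissipative operators. Evolution equations without convexity are also studied in [7]. Star-shapedness has been used as a sufficient condition for stationary problems [8] and, in a weak form, for reflected backward stochastic equations [9].

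As in [1], we use the Lax–Phillips semigroup to reduce the question to a Cauchy problem
$$\frac{d^+}{dt}z(t)\in\Pi_{\mathcal K}(z(t),\mathfrak Az(t)),\qquad z(0)=z_0\in\mathcal D(\mathfrak A)\cap\mathcal K.\tag{4}$$
Our local theory adapts the truncation of the normal cone from [3] and the estimate of the reflection term from [4, 5]. The main work lies in the counterexamples. Failure of star-shapedness yields a cycle along which the constraint supplies energy, and we build a passive system that uses this energy to run through the cycle faster and faster. Designing a system that passes energy to higher frequencies in stages is an idea familiar from Tao [10], in a different setting.

Section 2 contains background. Section 3 gives the positive results on (4), and Section 4 gives the general counterexample. In Section 5 we pass to systems with inputs and outputs. Section 6 treats the string and Maxwell's equations, and Section 7 contains the linear counterexample.

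## 2. Maximal dissipative operators and smooth constraint sets

Let $Z$ be a real Hilbert space and let $\mathfrak A$ be a maximal dissipative, possibly set-valued, operator with dense domain in $Z$. We write $\mathfrak A^0z$ for the element of least norm in $\mathfrak Az$. We use the following standard facts, see [11], [12, Section 4.1] and [13].

The graph of $\mathfrak A$ is closed. The resolvents $(I-h\mathfrak A)^{-1}:Z\to\mathcal D(\mathfrak A)$ are contractions and converge pointwise to $I$ as $h\downarrow0$. If $\psi:Z\to\mathbb R$ is continuous and convex, then $\mathfrak A-\partial\psi$ is maximal dissipative.

**Theorem 2.1.** *Suppose that $\mathfrak B-\lambda I$ is maximal dissipative, $\lambda\ge0$ and $z_0\in\mathcal D(\mathfrak B)$. Then there is a locally Lipschitz, right differentiable $z:[0,\infty)\to\mathcal D(\mathfrak B)$ with $z(0)=z_0$ and*
$$\frac{d^+}{dt}z(t)=\mathfrak B^0z(t),\qquad\|\mathfrak B^0z(t)\|\le e^{\lambda t}\|\mathfrak B^0z_0\|\qquad\forall\,t\ge0.$$

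Throughout, $K_0$ is a smooth body with outward unit normal $\nu$. We put $N(q)=[0,\infty)\nu(q)$ on $\partial K_0$ and $N(q)=\{0\}$ in the interior. Fix a smooth function $\rho$, constant outside a ball, with $K_0=\{\rho\le0\}$, $\partial K_0=\{\rho=0\}$ and $\nabla\rho=\nu$ on $\partial K_0$. With $\kappa=\sup\|\nabla^2\rho\|$, Taylor's formula gives
$$|\rho(q')-\langle\nu(q),q'-q\rangle|\le\tfrac\kappa2|q'-q|^2\qquad\forall\,q\in\partial K_0,\ q'\in\mathbb R^n.\tag{5}$$
If $\nabla^2\rho$ is nonnegative on all tangent spaces of $\partial K_0$, then $K_0$ is convex [14, Section 2.1].

The body is *star-shaped* with centre $q_*$ if it contains the segment from $q_*$ to each of its points. A point $q_*\in\mathbb R^n$ is a centre if and only if
$$\langle\nu(q),q-q_*\rangle\ge0\qquad\forall\,q\in\partial K_0.\tag{6}$$
Indeed, (6) is Nagumo's criterion for the invariance of $K_0$ under $\dot q=q_*-q$.

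Orthonormalizing the functionals in (3) changes $K_0$ by an invertible linear map. We therefore assume that $P:Z\to\mathbb R^n$ satisfies $PP^*=I$, and we put $\mathcal K=P^{-1}K_0$. Then $\Pi_{\mathcal K}(z,\zeta)=\zeta$ in the interior of $\mathcal K$, while on the boundary
$$\Pi_{\mathcal K}(z,\zeta)=\zeta-\max\{\langle P\zeta,\nu(Pz)\rangle,0\}\,P^*\nu(Pz).\tag{7}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 3. Projected differential inclusions on smooth sets

### 3.1. Local solutions

**Definition 3.1.** A *solution* of (4) on $[0,T)$ is a locally Lipschitz, right differentiable function $z:[0,T)\to\mathcal D(\mathfrak A)\cap\mathcal K$ satisfying (4) at every $t$.

We write $\dot z$ for the right derivative and $p=Pz$. By (7),
$$\dot z(t)+P^*r(t)\in\mathfrak Az(t)\quad\text{for some }r(t)\in N(p(t)).\tag{8}$$
We take the shortest such $r(t)$ and call it the *reaction*. It is measurable because the graph of $\mathfrak A$ is closed. Conversely, (8) implies the inclusion in (4) if $\dot p\perp\nu(p)$ whenever $p\in\partial K_0$.

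For two solutions, dissipativity and (5) give, almost everywhere,
$$\frac d{dt}\|z_1-z_2\|^2\le-2\langle r_1-r_2,p_1-p_2\rangle\le\kappa(|r_1|+|r_2|)\,|p_1-p_2|^2.\tag{9}$$

**Lemma 3.2.** *Let $R,\varepsilon>0$. There is $C>0$ with the following properties.*

*(i) If $\|z\|\le R$, $w\in Z$, $r\in\mathbb R^n$ and $w+P^*r\in\mathfrak Az$, then $|r|\le3\|w\|+C$.*

*(ii) If a solution satisfies $\|z\|\le R$ on $[s,t]$, then*
$$\Big|p(t)-p(s)+\int_s^tr\Big|\le\varepsilon\Big(1+\int_s^t|r|\Big)+C(t-s).$$

*Proof:* We may assume $\varepsilon\le1/2$. Put $S=\sqrt n(R+1)^2/\varepsilon$. For each of the $2n$ signed coordinate vectors $e$, choose $b$ with $\|b\|\le1$ and $b-SP^*e\in\mathcal D(\mathfrak A)$. Dissipativity, tested against this point, gives
$$S\langle P\zeta,e\rangle\le-\langle\zeta,z-b\rangle+C\qquad\text{for }\|z\|\le R,\ \zeta\in\mathfrak Az.\tag{10}$$
Hence $|P\zeta|\le\frac12\|\zeta\|+C$, and (i) follows on taking $\zeta=w+P^*r$. In particular, reactions are locally bounded.

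For (ii), integrate (10) with $\zeta=\dot z+P^*r$, and note that
$$-\int_s^t\langle\zeta,z-b\rangle\le\tfrac12(R+1)^2+(R+1)\int_s^t|r|.\qquad\square$$

**Lemma 3.3.** *There is $\varepsilon_0>0$, depending only on $K_0$, with the following property. If a solution satisfies $p(s)\in\partial K_0$ and*
$$\Big|p(t)-p(s)+\int_s^tr\Big|\le\varepsilon_0\Big(1+\int_s^t|r|\Big)\qquad\forall\,t\in[s,s'],\tag{11}$$
*then $\int_s^{s'}|r|\le1$.*

*Proof:* Put $\delta=\min\{1,1/(8\kappa)\}$, $\varepsilon_0=\delta/8$, $q=p(s)$ and $\ell(t)=\int_s^t|r|$. Suppose that $|p-q|\le\delta$ on $[s,t]$. Then $\langle r,\nu(q)\rangle\ge\frac78|r|$ there. If $p(t)\in\partial K_0$, then (5) and (11) give
$$\tfrac78\ell(t)\le\tfrac\kappa2\delta^2+\varepsilon_0(1+\ell(t)),$$
so that $\ell(t)\le\delta/4$. The same bound holds if $p(t)$ is interior, since $\ell$ has been constant since the last contact. Now (11) gives $|p(t)-q|\le\delta/2$. By continuity, these bounds persist up to $s'$. $\square$

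**Proposition 3.4.** *For each $z_0\in\mathcal D(\mathfrak A)\cap\mathcal K$, problem (4) has a unique maximal solution, defined on some $[0,T)$. If $\tau<\infty$ and $\|z\|\le R$ on $[0,\tau)$, then $\int_0^\tau|r|\le C(R,\tau)$. If $T<\infty$, then $z$ is unbounded.*

*Proof:* Uniqueness follows from (9) and Gronwall's inequality.

For existence, suppose that $\|z_0\|,\|\mathfrak A^0z_0\|\le M$, and let $L\ge1/\kappa$. The function
$$\psi(z)=L\max\{\rho(Pz),0\}+\tfrac12L\kappa\|z\|^2$$
is convex, so Theorem 2.1 applies to $\mathfrak B=\mathfrak A-\partial\psi+L\kappa I$. The elements of $\mathfrak Bz$ are $\zeta-\lambda P^*\nabla\rho(Pz)$ with $\zeta\in\mathfrak Az$. Here $\lambda=0$, $\lambda\in[0,L]$ or $\lambda=L$, according as $\rho(Pz)$ is negative, zero or positive.

On $[0,1/(L\kappa)]$ the resulting trajectory satisfies $\|\dot z\|\le3M$ and $\|z\|\le4M$. By Lemma 3.2(i), $|\lambda\nabla\rho(p)|\le C_M$, with $C_M$ independent of $L$. Take $L>2C_M$. Then $p$ never enters $\{\rho>0,\ |\nabla\rho|\ge1/2\}$, so it cannot leave $K_0$. On the boundary, $\lambda<L$ minimizes $\|\zeta-\lambda P^*\nu\|$ over $[0,L]$, and hence over $[0,\infty)$. Thus $\dot z=\Pi_{\mathcal K}(z,\zeta)$, and we have a solution on an interval whose length depends only on $M$.

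Now suppose that $\|z\|\le R$. By Lemma 3.2(ii) with $\varepsilon=\varepsilon_0/2$, (11) holds on all intervals of some length $h(R)>0$. Lemma 3.3, applied from the first contact time in such an interval, bounds the integral of $|r|$ over that interval by $1$. This proves the second claim.

Finally, suppose that $T<\infty$ and $z$ is bounded. Applying (9) to $z$ and its time translates shows that $\dot z$ is bounded. By Lemma 3.2(i), so are $r$ and $\mathfrak A^0z$. The existence step then continues $z$ beyond $T$, a contradiction. $\square$

### 3.2. Global solutions

**Theorem 3.5.** *Assume one of the following.*

*(a) $K_0$ is star-shaped.*

*(b) $\mathfrak A$ generates a linear contraction semigroup $\mathfrak T$, and there is a continuous, strictly increasing $\omega$ with $\omega(0)=0$ such that*
$$\|P\mathfrak T_t-P\|\le\omega(t)\quad(0\le t\le1),\qquad\int_0^1\frac{dt}{\omega(t)^2}=\infty.\tag{12}$$

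*Then all maximal solutions of (4) are global, and $\int_0^\tau|r|\le C(R,\tau)$ whenever $\|z_0\|\le R$. The solution operators extend to a strongly continuous semigroup $\mathfrak T^{\mathcal K}$ on $\mathcal K$, whose operators are Lipschitz on bounded sets.*

*Proof:* It suffices to bound $\|z(t)\|$ in terms of $R$ and $\tau$, for all $t\le\tau$ in the interval of existence. The assertions then follow from Proposition 3.4, from (9), and from the density of $\mathcal D(\mathfrak A)\cap\mathcal K$ in $\mathcal K$.

In case (a), let $q_*$ be a centre. The contractions $J_h=P(I-h\mathfrak A)^{-1}P^*$ converge to the identity uniformly on the closed unit ball around $q_*$. For small $h$, Brouwer's theorem gives a fixed point of $q\mapsto q_*+q-J_h(q)$. Hence there is $z_*\in\mathcal D(\mathfrak A)$ with $Pz_*=q_*$. By (6) and (8),
$$\tfrac12\tfrac d{dt}\|z-z_*\|^2\le\langle\mathfrak A^0z_*,z-z_*\rangle-\langle r,p-q_*\rangle\le\|\mathfrak A^0z_*\|\,\|z-z_*\|.$$
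Thus $\|z(t)-z_*\|\le\|z_0-z_*\|+t\|\mathfrak A^0z_*\|$.

In case (b), variation of constants gives, for $0\le t-s\le1$,
$$\Big|p(t)-p(s)+\int_s^tr\Big|\le\omega(t-s)\Big(\|z(s)\|+\int_s^t|r|\Big).$$
Also $\frac d{dt}\|z\|^2\le2R_0|r|$, where $R_0=\max_{K_0}|q|$. We may assume $R\ge\max\{1,\varepsilon_0/\omega(1)\}$. Put $E_j=R^2+2R_0j$ and define $\tau_j$ by $\omega(\tau_j)^2E_j=\varepsilon_0^2$.

Suppose that $\|z\|^2\le E_j$ at the start of an interval of length $\tau_j$. This bound still holds at the first contact time, so Lemma 3.3 gives $\|z\|^2\le E_{j+1}$ throughout the interval. By induction, $\|z\|^2\le E_j$ up to time $\tau_0+\dots+\tau_{j-1}$. Finally,
$$\sum_j\tau_j=\int_0^1\#\{j\mid\tau_j\ge t\}\,dt\ge\int_0^1\frac{\varepsilon_0^2\,\omega(t)^{-2}-R^2}{2R_0}\,dt=\infty.\qquad\square$$

## 4. Blow-up on sets that are not star-shaped

**Theorem 4.1.** *Let $K_0$ be a smooth body that is not star-shaped. Then there are a separable real Hilbert space $Z$, an operator $P:Z\to\mathbb R^n$ with $PP^*=I$, and a densely defined maximal dissipative operator $\mathfrak A$ on $Z$, such that (4) has a $C^\infty$ solution on a bounded interval $[0,T)$ with $\|z(t)\|\to\infty$ as $t\to T$.*

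We construct the trajectory first and the operator last. We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $|\cdot|_{\mathbb T}$ is the distance to $\mathbb Z^d$.

### 4.1. A cycle along which the constraint supplies energy

To speed up a motion, the constraint must also increase the distance between the trajectory and its time translates. By (9), this calls for positivity at every time lag.

**Lemma 4.2.** *If $K_0$ is not star-shaped, there are smooth $1$-periodic functions $\gamma:\mathbb R\to K_0$ and $f:\mathbb R\to\mathbb R^n$ such that $f(a)\in N(\gamma(a))$, $\int_0^1f=0$ and*
$$g(h):=\int_0^1\langle f(a),\gamma(a+h)-\gamma(a)\rangle\,da\ge c|h|_{\mathbb T}^2\qquad\forall\,h\in\mathbb R.\tag{13}$$

*Proof:* Translate $K_0$ so that it contains $0$. The half-spaces of points $q_*$ defined by (6) have empty intersection. Every unit vector is a normal, so $2n$ of them intersect in a compact box. Therefore finitely many have empty intersection. Farkas' lemma gives points $q_i\in\partial K_0$ and weights $\lambda_i\ge0$ with
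$$\sum_i\lambda_i\nu(q_i)=0,\qquad\sum_i\lambda_i\langle\nu(q_i),q_i\rangle<0.$$

Since $K_0$ is not convex, $\nabla^2\rho$ is negative in some tangent direction. By Taylor's formula, a short smooth arc $\gamma_0:[-2,2]\to\partial K_0$ in that direction satisfies
$$\langle\nu(\gamma_0(a)),\gamma_0(a')-\gamma_0(a)\rangle\ge c_0(a'-a)^2\tag{14}$$
for some $c_0\in(0,1]$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int\chi=1$. Put $f_0=\chi\,\nu(\gamma_0)$. For $i\ge1$, put $\gamma_i=q_i$ on $[-2,2]$ and $f_i=\lambda_i\chi\,\nu(q_i)$. Add one more point $q_i$ whose weighted normal cancels $\int f_0$, and multiply the original weights by a large number. We obtain pairs $(\gamma_i,f_i)$, $0\le i\le m$, with
$$\sum_i\int f_i=0,\qquad\sum_i\langle f_i,\gamma_i\rangle\le-\chi.$$

For the moment extend each $\gamma_i$ by zero, and put
$$g_0(h)=\int\sum_i\langle f_i(a),\gamma_i(a+h)-\gamma_i(a)\rangle\,da.$$
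The integrand is at least $c_0h^2\chi(a)$ if $|a+h|\le2$, and at least $\chi(a)$ otherwise. Hence $g_0(h)\ge c_0\min\{h^2,1\}$.

Now extend each $\gamma_i$ instead to a smooth curve in $K_0$ that vanishes outside $[-2-\varepsilon,2+\varepsilon]$. This leaves $g_0(h)$ unchanged for $|h|\le1$ and changes it uniformly by $O(\varepsilon)$ elsewhere. For small $\varepsilon<1$ we retain $g_0(h)\ge\frac12c_0\min\{h^2,1\}$.

Take $M$ copies of each pair, $J=M(m+1)$ in all. Centre them at the points $10\cdot2^j$, $1\le j\le J$, of a circle of length $L=10\cdot2^{J+1}$, and add them. Their supports are disjoint. For $|h|\le L/2$, the integral in (13), taken over this circle, equals $Mg_0(h)$ plus cross terms between different copies.

A cross term is bounded independently of $M$, and it vanishes unless $h$ is within distance $4$ of the difference of the two centres. These differences are distinct nonzero multiples of $20$ modulo $L$. So at most one cross term is nonzero, and none is if $|h|\le1$. Take $M$ large and rescale the period to $1$. $\square$

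**Remark 4.3.** An arc satisfying (14) exists on every nonconvex smooth body. Take $Z=\mathbb R^n$, $P=I$, $q=\gamma_0(0)$ and the constant operator $\mathfrak A=\nu(q)$. Then $q$ is an equilibrium of (4). By (7) and (14), nearby points of the arc move away from $q$. Thus convexity is necessary for projection always to preserve contractivity.

### 4.2. A quasi-periodic motion

The bound (13) vanishes at multiples of the period. We remove this defect by modulating the phase. Let $\Omega=(2^{j/5})_{j=0}^4$, and let $D=\Omega\cdot\nabla$ on $\mathbb T^5$. We need the classical estimate
$$|h\Omega|_{\mathbb T}\ge c\min\{|h|,|h|^{-1/4}\}.\tag{15}$$
To verify it, let $m\in\mathbb Z^5$ be nearest to $h\Omega$. The case $m=0$ is clear, so assume $m\ne0$. Let $B$ be the integer companion matrix of $x^5-2$ with $B\Omega=2^{1/5}\Omega$. By irreducibility, $\det(m,Bm,\dots,B^4m)$ is a nonzero integer. Since $|m|\le C|h|$ and $|B^jm-2^{j/5}m|\le C|h\Omega|_{\mathbb T}$, we get $1\le C|h|\,|h\Omega|_{\mathbb T}^4$.

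For a function $F$ on $\mathbb T^5$, write $\Delta F=F(\theta)-F(\theta')$.

**Lemma 4.4.** *If $K_0$ is not star-shaped, there are $c_1>0$, $d\in\mathbb N$ and smooth maps $Q:\mathbb T^5\to K_0$, $W:\mathbb T^5\to\mathbb R^n$, $F:\mathbb T^5\to\mathbb R^d$ such that $V:=DW\in-N(Q)$, $Q-W\not\equiv0$ and*
$$\begin{aligned}\langle\Delta DF,\Delta F\rangle&\le\langle\Delta V,\Delta(Q-W)\rangle-2c_1|\theta-\theta'|_{\mathbb T}^2,\\ \langle DF,F\rangle&\le\langle V,Q-W\rangle-2c_1.\end{aligned}\tag{16}$$

*Proof:* Put $\Theta(\theta)=\theta_0+\frac1{100}\sum_{j=1}^4\sin2\pi\theta_j$, so that $D\Theta\ge1/2$. With $\gamma,f$ from Lemma 4.2, define
$$Q=\gamma(\Theta),\qquad W=-\int_0^\Theta f(a)\,da.$$
Then $V=-(D\Theta)f(\Theta)\in-N(Q)$. Write $\widetilde Q=Q-W$, and let $G(\eta)$ be the mean of $\langle\Delta V,\Delta\widetilde Q\rangle$ over $\theta$, with $\theta'=\theta+\eta$.

The term $W$ contributes nothing to $G$, because $D$ is skew-symmetric. The number $h=\Theta(\theta+\eta)-\Theta(\theta)$ does not depend on $\theta_0$. Integrating first in $\theta_0$ therefore gives
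$$G(\eta)\ge\tfrac12\int\big(g(h)+g(-h)\big)\,d\theta.$$
For $\eta\in[-\frac12,\frac12]^5$ we have $|h|_{\mathbb T}\ge|h|/2$ and $\int h^2d\theta=\eta_0^2+2\cdot10^{-4}\sum_{j\ge1}\sin^2\pi\eta_j$. Hence $G(\eta)\ge c|\eta|_{\mathbb T}^2$. Averaging in $\eta$ and using $\int V=0$, we also get $\int\langle V,\widetilde Q\rangle>0$. In particular, $\widetilde Q\not\equiv0$.

We obtain $F$ by the usual averaging argument. Suppose first that $V$ and $\widetilde Q$ are trigonometric polynomials, and let $e(\theta)=(e^{2\pi im\cdot\theta})_{|m|\le m_0}$ contain their frequencies. For some Hermitian matrix $H$,
$$\langle V,\widetilde Q\rangle=e^*He,\qquad\langle\Delta V,\Delta\widetilde Q\rangle=(\Delta e)^*H\Delta e.$$
Let $H_0$ be the diagonal part of $H$. We have $De=Se$, where $S$ is diagonal with distinct imaginary entries. Thus $MS+S^*M=2(H-H_0)$ has a Hermitian solution $M$ with arbitrary real diagonal, and we may take $M>0$. Then $F=M^{1/2}e$, regarded as a real vector, satisfies
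$$\langle\Delta DF,\Delta F\rangle=\langle\Delta V,\Delta\widetilde Q\rangle-G(\theta'-\theta),\qquad\langle DF,F\rangle=\langle V,\widetilde Q\rangle-\int\langle V,\widetilde Q\rangle.$$
In general, apply this to trigonometric polynomials approximating $V$ and $\widetilde Q$ in $C^1$. The two right sides change uniformly by $o(1)|\theta-\theta'|_{\mathbb T}^2$ and $o(1)$, respectively. This gives (16). $\square$

### 4.3. Dissipative extensions with dense domain

**Lemma 4.5.** *Let $Z'$ be a separable real Hilbert space and let $\mathcal G\subset Z'\times Z'$ be a nonempty dissipative graph. Suppose that the vectors $b$ with $\sup_{(z,\zeta)\in\mathcal G}|\langle\zeta,b\rangle|<\infty$ are dense in $Z'$. Then $\mathcal G$ has a densely defined maximal dissipative extension on $Z'\oplus\ell^2$.*

*Proof:* Fix $(z_0,\zeta_0)\in\mathcal G$, and let $(e_j)$ be the standard basis of $\ell^2$. Choose a dense sequence in $Z'\oplus\ell^2$ of the form
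$$z_j=z_0+b_j+a_j+e_j/j,$$
where $b_j$ is as in the hypothesis and $a_j\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$. Put $\zeta_j=\zeta_0-L_je_j$. For $(z,\zeta)\in\mathcal G$ and $1\le i<j$,
$$\langle\zeta-\zeta_j,z-z_j\rangle\le-\langle\zeta-\zeta_0,b_j\rangle-L_j/j,$$
$$\langle\zeta_i-\zeta_j,z_i-z_j\rangle=-L_i\langle e_i,z_i-z_j\rangle-L_j/j.$$
Choose the $L_j$ successively so large that all these expressions are nonpositive. Add the pairs $(z_j,\zeta_j)$ to $\mathcal G$ and apply Zorn's lemma. $\square$

### 4.4. Proof of Theorem 4.1

The motion of Lemma 4.4 will be driven by a succession of oscillators, each faster than the last. While one oscillator runs, part of the energy supplied by the constraint is stored in a delay line. This reserve pays for the switch to the next oscillator.

*Step 1: the oscillators.* Let $\mathcal H=H^3(\mathbb T^5;\mathbb R^n)$. Scale its translation invariant norm so that evaluation at zero, denoted by $E$, satisfies $EE^*=I$. On $Z_1=\ell^2(\mathbb N;\mathcal H\times\mathbb R^d)$ define
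$$P\big((x_j,y_j)_{j\ge1}\big)=\sum_{j\ge1}2^{-j/2}Ex_j.$$
Then $PP^*=I$. Put $m_k=1-2^{1-k}$ and define $\Xi_k(\theta)\in Z_1$ by
$$(\Xi_k(\theta))_j=\begin{cases}\big(2^{-j/2}E^*W(\theta),\,0\big),&j<k,\\ \big(2^{k/2}(Q-m_kW)(\theta+\cdot),\,F(\theta)\big),&j=k,\\0,&j>k.\end{cases}$$
We have $P\Xi_k=Q$. Put $A_k=D\Xi_k-P^*V$. Its entries vanish for $j<k$, are $O(2^{k/2})$ for $j=k$, and are $O(2^{-j/2})$ for $j>k$.

Since $D$ is skew-symmetric in $\mathcal H$,
$$\langle\Delta A_k,\Delta\Xi_k\rangle=m_k\langle\Delta V,\Delta W\rangle+\langle\Delta DF,\Delta F\rangle-\langle\Delta V,\Delta Q\rangle.$$
The same identity holds without the symbols $\Delta$. As $m_k\to1$, (16) gives, for all large $k$,
$$\langle\Delta A_k,\Delta\Xi_k\rangle\le-c_1|\theta-\theta'|_{\mathbb T}^2,\qquad\langle A_k,\Xi_k\rangle\le-c_1.\tag{17}$$
Inspection of the entries shows that $\langle A_k(\theta),\Xi_l(\theta')\rangle$ is zero for $l<k$ and uniformly bounded for $l>k$. Consequently, for a constant $C_1$,
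$$\langle A_k(\theta),\Xi_k(\theta)-\Xi_l(\theta')\rangle\le\begin{cases}-c_1,&l<k,\\C_1,&l>k.\end{cases}\tag{18}$$

Fix $\Lambda\ge\max\{10,2C_1/c_1\}$. We shall choose a large number $M$ and then a large starting index $k_0$. Constants below may depend on $\Lambda$, but not on $M$, $k_0$ or $k$.

*Step 2: the schedule.* Put $\sigma_{k_0}=0$ and $\sigma_{k+1}=\sigma_k+5^k+1$. Call $[\sigma_k,\sigma_k+5^k)$ *run $k$*, and $[\sigma_k+5^k,\sigma_{k+1})$ *switch $k$*. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $[\sigma_k,\sigma_{k+1})$, with $\psi_k=\psi(\sigma-\sigma_k-5^k)$, put
$$\Xi(\sigma)=(1-\psi_k)\Xi_k(\sigma\Omega)+\psi_k\Xi_{k+1}(\sigma\Omega),\qquad\xi(\sigma)=\Lambda^{k+\psi_k}.$$
These functions are smooth. Let $\dot\sigma=\xi(\sigma)$ and $\sigma(0)=0$. Then $\sigma$ tends to infinity at a time
$$T\le\sum_k(5^k+1)\Lambda^{-k}<\infty.$$
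We use the words run and switch also for the corresponding time intervals, and we let $t_k$ be the start of run $k$. For large $k_0$, run $k+1$ lasts longer than $3\Lambda^{-k}$. Define
$$z_1(t)=\Xi(\sigma(t)),\qquad r(t)=-\dot\sigma(t)V(\sigma(t)\Omega),\qquad\zeta_1=\dot z_1+P^*r.$$
Then $p=Pz_1=Q(\sigma\Omega)$ and $r\in N(p)$. On run $k$ we have $\zeta_1=\Lambda^kA_k(\sigma\Omega)$.

For two times $t,t'$, write
$$\Gamma=\langle\zeta_1(t)-\zeta_1(t'),z_1(t)-z_1(t')\rangle,\qquad d_k=\min\{1,\Lambda^{2k}|t-t'|^2\}.$$
Up to exchanging $t$ and $t'$, there are four cases.

**(A)** Both times are in run $k$. By (15) and (17),
$$\Gamma\le-c\Lambda^k5^{-k/2}d_k.$$

**(B)** The times are in runs $k$ and $l<k$. By (18),
$$\Gamma\le-c_1\Lambda^k+C_1\Lambda^l\le-\tfrac12c_1\Lambda^k.$$

**(C)** The time $t$ is in switch $k$, and $t'$ precedes the end of run $k+1$. Up to that time, $\Xi$ and its first two $\sigma$-derivatives are $O(2^{k/2})$, while $\xi$ and its $\sigma$-derivative are $O(\Lambda^k)$. Hence
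$$\Gamma\le C(2\Lambda)^kd_k.$$

**(D)** The time $t$ is in switch $k$, and $t'$ is in run $l\ge k+2$, so that $d_k=1$. Since $z_1(t)$ is a convex combination of values of $\Xi_k$ and $\Xi_{k+1}$, (18) gives $\langle\zeta_1(t'),z_1(t')-z_1(t)\rangle\le-c_1\Lambda^l$. Also $\|\zeta_1(t)\|=O(\Lambda^k2^{k/2})$, and its entries with $j>k+1$ are $O(\Lambda^k2^{-j/2})$. Hence
$$\Gamma\le C(2\Lambda)^k-c_1\Lambda^l.$$

*Step 3: the delay lines.* Fix a real $\phi\in C_c^\infty(-1,1)$ with $\|\phi\|_{L^2}=1$. Then
$$c\min\{1,h^2\}\le\int_{-1}^1|\phi(a)-\phi(a+h)|^2da\le\|\phi-\phi(\cdot+h)\|_{L^2}^2\le C\min\{1,h^2\}.\tag{19}$$
Let $w_k$ be continuous, zero outside $[1,5^k+2]$, and affine on $[1,5^k-1]$ and on $[5^k-1,5^k+2]$, with $w_k(5^k-1)=M2^k$. Define $b_k(t)\in L^2(\mathbb R)$ by
$$b_k(t)(a)=\sqrt{w_k(a)}\,\phi(a-s_k(t)),\qquad s_k(t)=\Lambda^k(t-t_k).$$
It vanishes before run $k$ and after run $k+1$. Integration by parts gives
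$$\langle\dot b_k(t)-\dot b_k(t'),b_k(t)-b_k(t')\rangle=\frac{\Lambda^k}2\int w_k'(a)\,|\phi(a-s_k(t))-\phi(a-s_k(t'))|^2da.\tag{20}$$
By (19), the two parts of this expression behave as follows.

- The part where $w_k$ increases vanishes unless $t$ or $t'$ is in run $k$. It is always at most $CM(2\Lambda/5)^kd_k$.
- The part where $w_k$ decreases is nonpositive. If $t$ is in switch $k$, it is at most $-cM(2\Lambda)^kd_k$, because $s_k(t)\in[5^k,5^k+1]$.

Add the terms (20) to $\Gamma$, over all $k\ge k_0$. We claim that the total is nonpositive.

Choose $M$ so large that, in cases (C) and (D), the decreasing part for $k$ has at least twice the size of the term $C(2\Lambda)^kd_k$. It remains to absorb the increasing parts, of which at most two are nonzero. In case (A) this is possible for large $k_0$, because $2/5<5^{-1/2}$. In cases (B) and (D) they are $O(M(2\Lambda/5)^j)$, where $j$ is the index of the latest run involved, and they are absorbed by $-c_1\Lambda^j/2$. In case (C) they are $O(M(2\Lambda/5)^kd_k)$, and they are absorbed by the remaining half of the decreasing part. This proves the claim for large $k_0$.

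*Step 4: the operator.* Let $Z'=Z_1\oplus\bigoplus_{k\ge k_0}L^2(\mathbb R)$ and $Z=Z'\oplus\ell^2$, and extend $P$ by zero. Put
$$z=(z_1,(b_k)_k),\qquad\zeta=\dot z+P^*r.$$
The curve $z$ is smooth on $[0,T)$. By Step 3, the pairs $(z(t),\zeta(t))$ form a dissipative graph. Each fixed entry of $\zeta(t)$ vanishes for $t$ near $T$, so $\langle\zeta(t),b\rangle$ is bounded for every $b\in Z'$ with finitely many nonzero entries. Lemma 4.5 gives a densely defined maximal dissipative $\mathfrak A$ on $Z$ with $\zeta(t)\in\mathfrak Az(t)$.

Thus (8) holds. The smooth curve $\sigma\mapsto Q(\sigma\Omega)$ stays in $K_0$ for all real $\sigma$, so it is tangent to the boundary at every contact. Hence $z$ solves (4). Finally, $Q-m_kW\to Q-W\ne0$ in $\mathcal H$. Therefore $\|z(t)\|\ge c2^{k/2}-C$ on run $k$ and switch $k$, for all large $k$. $\square$

## 5. Well-posedness of the projected system

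Let $\Sigma$ be as in the introduction and let $K$ be given by (3). We recall from [1, Section 5] that the Lax–Phillips semigroup of $\Sigma$ acts on
$$Z=L^2((-\infty,0];Y)\times X\times L^2([0,\infty);U)$$
and is determined by the densely defined maximal dissipative operator
$$\mathfrak A(y,x,u)=\Big(y',\ [A\&B]\begin{bmatrix}x\\u(0)\end{bmatrix},\ u'\Big).$$
Its domain consists of the triples with $y,u\in H^1$, $(x,u(0))\in\mathcal D([A\&B])$ and $y(0)=[C\&D](x,u(0))$.

Let $P$ act on the middle component. By trajectories of $\Sigma^K$ we mean solutions of (4) for this $\mathfrak A$. The projection changes only the equation for $x$. The outer components remain the shifted past output and future input, and the output equation in (1) still holds.

We call $\Sigma^K$ *well-posed* if all maximal solutions are global and the maps $(x(0),u)\mapsto(x(\tau),y|_{[0,\tau]})$ extend to a well-posed system with state space $K$, in the sense of [1, Definition 5.1]. This means that the extensions are continuous and causal, and that they form a strongly continuous Lax–Phillips semigroup.

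**Theorem 5.1.** *For a smooth body $K_0\subset\mathbb R^n$, the following are equivalent.*

*(i) $K_0$ is star-shaped.*

*(ii) For every incrementally scattering passive system $\Sigma$ whose state space is a real Hilbert space $X$, and every bounded linear surjection $P:X\to\mathbb R^n$, the system $\Sigma^K$ is well-posed.*

*In this case $\Sigma^K$ satisfies (2), with a constant $C$ that is uniform when $\tau$, $\|x_i(0)\|$ and $\|u_i\|_{L^2}$ are bounded.*

*Proof:* Assume (i). Theorem 3.5 gives global solutions. For two of them, integration of (9) gives
$$\begin{aligned}\|x_1(\tau)-x_2(\tau)\|^2+\int_0^\tau\|y_1-y_2\|^2\le{}&\|x_1(0)-x_2(0)\|^2+\int_0^\tau\|u_1-u_2\|^2\\&+\kappa\int_0^\tau(|r_1|+|r_2|)\|x_1-x_2\|^2.\end{aligned}$$
Gronwall's inequality yields (2) with $C=\exp\big(\kappa\int_0^\tau(|r_1|+|r_2|)\big)$. In particular, the state and the new output do not depend on the past output, which we may choose to have norm at most $1$. Theorem 3.5 then bounds $C$ as asserted.

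By (2) and density, the state and output maps have continuous causal extensions. Their Lax–Phillips family agrees with $\mathfrak T^{\mathcal K}$ on a dense set, and hence everywhere. This proves (ii).

If (i) fails, take the contraction semigroup determined by the operator in Theorem 4.1. Regard it as a system that ignores its input and has zero output. This system is incrementally scattering passive, and its projection has a trajectory that blows up. $\square$

**Theorem 5.2.** *Let $\Sigma$ be a linear scattering passive system and let $P:X\to\mathbb R^n$ be a bounded linear surjection. Suppose that the trajectories of $\Sigma$ satisfy*
$$|Px(t)-Px(0)|\le\omega(t)\big(\|x(0)\|^2+\|u\|_{L^2}^2\big)^{1/2},\qquad0\le t\le1,$$
*where $\omega$ is continuous and strictly increasing, $\omega(0)=0$ and $\int_0^1\omega(t)^{-2}dt=\infty$. Then $\Sigma^K$ is well-posed for every smooth body $K_0$, and it satisfies (2) as in Theorem 5.1.*

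*Proof:* After orthonormalizing $P$ and multiplying $\omega$ by a constant, the Lax–Phillips semigroup satisfies (12). Repeat the preceding proof, using case (b) of Theorem 3.5. $\square$

## 6. String and Maxwell's equations with joint constraints

Consider the boundary controlled string from [1, Section 7]. Its state is $x=(w,w_t)$, with $w(\pi,t)=0$ and $\|x\|^2=\|w_\xi\|_{L^2}^2+\|w_t\|_{L^2}^2$. By passivity,
$$\|x(t)\|\le R:=\big(\|x(0)\|^2+\|u\|_{L^2}^2\big)^{1/2}.$$
The function $f=w(\cdot,t)-w(\cdot,0)$ satisfies $\|f\|_{L^2}\le tR$ and $\|f'\|_{L^2}\le2R$. Hence
$$|f(a)|^2\le2\|f\|_{L^2}\|f'\|_{L^2}\le4tR^2.$$
Theorem 5.2 applies with $\omega(t)=C\sqrt t$. Thus the vector of displacements at $n$ distinct interior points can be restricted to any smooth body in $\mathbb R^n$, and the resulting system is well-posed.

The same holds for the average currents through $n$ copies of the fault current limiter from [1, Section 8]. Each current has the form $\langle\mathbf B,\varphi\rangle_{L^2}$, where $\varphi$ is smooth on a closed annular cylinder and zero outside it. Cutting $\varphi$ off in a boundary layer of width $t$ gives a smooth compactly supported $\varphi_t$ with
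$$\|\varphi-\varphi_t\|_{L^2}\le Ct^{1/2},\qquad\|\operatorname{rot}\varphi_t\|_{L^2}\le Ct^{-1/2}.$$
Testing $\dot{\mathbf B}=-\operatorname{rot}\mathbf E$ against $\varphi_t$ gives $|\langle\mathbf B(t)-\mathbf B(0),\varphi\rangle|\le C\sqrt t\,R$.

## 7. A lossless transport equation restricted to a spherical shell

We now show that the exponent $1/2$ obtained in both examples cannot be lowered in Theorem 5.2.

**Theorem 7.1.** *Let $0<\beta<1/2$ and $K_0=\{q\in\mathbb R^4\mid1\le|q|\le2\}$. Let $\mathfrak T$ be the translation group on $Z=L^2(\mathbb R;\mathbb R^4)$, with generator $\mathfrak A$. Then there is $P:Z\to\mathbb R^4$ with*
$$PP^*=I,\qquad\|P\mathfrak T_t-P\|\le C|t|^\beta,$$
*such that, for some $z_0\in H^1(\mathbb R;\mathbb R^4)\cap\mathcal K$, the norm of the solution of (4) tends to infinity in finite time.*

*Proof:* Identify $\mathbb R^4$ with $\mathbb C^2$. We prescribe a motion $p$ on the unit sphere, made of pulses of increasing frequency, and a force $v=\lambda p$. We then construct a positive real transfer function that maps $v$ to $p$, up to an error smooth enough to come from the initial state.

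Hats denote Laplace transforms. Fix an integer $\alpha\ge4$ with $\alpha-3>2\beta(\alpha+1)$, and put $J=10\alpha$.

*Step 1: a pulse profile.* We construct a smooth $f:[0,1]\to[0,1]$ such that $f(a)=O(a^J)$ at $0$, $f=1$ on $[\frac13,\frac23]$, $f=0$ on $[\frac34,1]$, the function $g=\sqrt{1-f^2}$ is smooth, and
$$|\hat f(s)|\ge c|1+s|^{-J-1}\qquad(\operatorname{Re}s\ge0).\tag{21}$$

Let $S_0(a)=\int_0^ax^{J-1}e^{-x}dx/(J-1)!$, so that $\widehat{S_0'}=(1+s)^{-J}$. Put $S=1-\eta^2(1-S_0)$, where $\eta$ is a translate of a fixed smooth cutoff, decreasing from $1$ to $0$ on $[R,R+1]$. As $R\to\infty$, $S-S_0\to0$ in $W^{J+1,1}$. Thus we can fix $R$ so that $|\widehat{S'}(s)|\ge\frac12|1+s|^{-J}$ for $\operatorname{Re}s\ge0$.

Let $B$ be the square of a smooth step increasing from $0$ to $1$ on $[\frac23,\frac34]$. Put $f(a)=S(La)-B(a)$, with $L>3(R+1)$. All the properties except (21) follow from these formulas, and
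$$s\hat f(s)=\widehat{S'}(s/L)-\widehat{B'}(s).$$
Since $\widehat{B'}$ decays faster than any power, (21) holds outside a disc independent of $L$. On the closed right half of that disc, $\hat f$ converges uniformly to $(1-\widehat{B'}(s))/s$ as $L\to\infty$. This limit has no zeros there, because $B'$ is a probability density on $(0,\infty)$. So (21) holds for large $L$.

*Step 2: the signals.* For $\vartheta\in(\frac12,1)$, define $\chi=(\chi_1,\chi_2)^\top$ by
$$\chi_1=f\ \text{ on }[0,1],\qquad\chi_2(a)=\begin{cases}g(a),&\frac12\le a\le1,\\g((a-1)/\vartheta),&1\le a\le1+\vartheta/2,\end{cases}$$
with both functions zero elsewhere. The distributional derivatives of $\chi$ up to order $J+1$ are finite measures, bounded uniformly in $\vartheta$.

As $\vartheta\to1$, the function $\ell(a)=(1-(1-\vartheta)a)^{-\alpha}$ tends to $1$ in $C^{J+1}[0,\frac32]$. Hence $|\widehat{\ell\chi}-\hat\chi|\le o(1)|1+s|^{-J-1}$ for $\operatorname{Re}s\ge0$. By (21), we can fix $\vartheta$ so that the matrix function
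$$H=\frac{(\hat\chi-\widehat{\ell\chi})\,[\,1\ \ 0\,]}{\widehat{\ell\chi_1}}$$
is analytic and satisfies $\|H\|\le2^{-J-2}$ on this half-plane. By construction, $\hat\chi=(I+H)\widehat{\ell\chi}$.

We place the blow-up at time $0$. For $k\ge k_0$, with $k_0$ large, put
$$\delta_k=\vartheta^k,\qquad t_k=-\frac{\delta_k}{1-\vartheta},\qquad\xi_k=\delta_k^{-\alpha-1},\qquad\lambda(t)=((1-\vartheta)|t|)^{-\alpha},$$
$$p_k(t)=e^{i\xi_kt}\chi\Big(\frac{t-t_k}{\delta_k}\Big),\qquad v_k=\lambda p_k.$$
Constants below do not depend on $k$ or $k_0$. On $(-\infty,0)$, the sums $p=\sum p_k$ and $v=\sum v_k$ are locally finite and of class $C^1$. Since $f^2+g^2=1$, we have $|p|=1$ on $[t_{k_0+1},0)$. Since $\lambda(t_k+\delta_ka)=\delta_k^{-\alpha}\ell(a)$,
$$\hat p_k=G_k\hat v_k,\qquad G_k(s)=\delta_k^\alpha\big(I+H(\delta_k(s-i\xi_k))\big).\tag{22}$$

*Step 3: one transfer function for all the pulses.* Define
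$$G_*(s)=\frac\mu{s+1}+\sum_{k\ge k_0}\frac{\delta_k^{\alpha-3}}{s-i\xi_k+\delta_k^{-3}},\qquad\mu=1-\sum_{k\ge k_0}\delta_k^{\alpha-3}\ge\tfrac12.$$
On the right half-plane, the function $\Psi(s)=\big(1-(s/(s+1))^J\big)^J$ satisfies
$$|\Psi(s)|\le2^J,\qquad|\Psi(s)|\le C|s|^{-J},\qquad|1-\Psi(s)|\le C|s|^J.$$
Put
$$\Psi_k(s)=\Psi(\delta_k^2(s-i\xi_k)),\qquad R_k=\Psi_k(G_k-G_*I),\qquad G=G_*I+\sum_kR_k.$$
We claim that, for large $k_0$,
$$\|R_k(i\xi_k+iy)\|\le\frac12\,\frac{\delta_k^\alpha}{1+\delta_k^6y^2}\qquad\forall\,y\in\mathbb R.\tag{23}$$

If $|y|\le\delta_k^{-5/2}$, then $|\xi_k+y-\xi_l|\ge c\max\{\xi_k,\xi_l\}$ for $l\ne k$. The $k$th term of $G_*$ is $\delta_k^\alpha(1+O(\delta_k^{1/2}))$, and the other terms sum to $O(\xi_k^{-1})=O(\delta_k^{\alpha+1})$. Thus the left side of (23) is at most $(\frac14+o(1))\delta_k^\alpha$, while the right side is $(\frac12-o(1))\delta_k^\alpha$.

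If $|y|\ge\delta_k^{-5/2}$, the left side is at most $C|y|^{-J/5}$ and the right side is at least $c|y|^{-2\alpha/5-2}$. As $J>2\alpha+10$, the claim follows.

The right side of (23) is half the real part of the $k$th term of $G_*$. Therefore $\Phi(\xi)=\frac1{2\pi}\big(G(i\xi)+G(i\xi)^*\big)$ satisfies
$$\frac{I}{2\pi(1+\xi^2)}\le\Phi(\xi)\le\frac3{2\pi}\operatorname{Re}G_*(i\xi)\,I.\tag{24}$$
Let $h(t)=\int e^{i\xi t}\Phi(\xi)\,d\xi$ for $t\ge0$, and $h(t)=0$ for $t<0$. Each $R_k$ is analytic and $O(|s|^{-2})$ in the right half-plane, so its inverse Fourier transform is continuous and vanishes for $t\le0$. By (23), $\sum R_k$ converges in $L^1\cap L^2$ on the imaginary axis. Termwise inversion now shows that $h\in L^2$ has Fourier transform $G(i\xi)$, and that
$$h(0)=\Big(\mu+\sum_k\delta_k^{\alpha-3}\Big)I=I.$$

*Step 4: the error.* The function $e_k=p_k-h*v_k$ vanishes before $t_k$. By (22),
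$$\hat e_k=(G_k-G)\hat v_k,\qquad G_k-G=(1-\Psi_k)(G_k-G_*I)-\sum_{l\ne k}R_l.$$
At $s=i\xi_k+iy$ we have $\|G_k-G\|\le C$ and $|\hat v_k|\le C\delta_k^{-\alpha}(1+\delta_k|y|)^{-J}$. If $|y|\le\delta_k^{-3/2}$, then also $|1-\Psi_k|\le C\delta_k^{J/2}$ and
$$\|R_l\|\le C\big(\delta_l^2\max\{\xi_k,\xi_l\}\big)^{-J}\le C\min\{\delta_k,\delta_l\}^J\qquad(l\ne k).$$
So $\|G_k-G\|\le C\delta_k^{J/2}$ in this range. Combining the two ranges of $y$,
$$|\hat e_k(i\xi_k+iy)|\le C\delta_k^{-\alpha}\big(\delta_k^{-3/2}+|y|\big)^{-J/3}.$$
Plancherel's theorem gives $\|e_k\|_{H^2}\le C\delta_k^{J/2-3\alpha-6}\le C\delta_k$. Thus $e=\sum e_k$ belongs to $H^2(\mathbb R;\mathbb C^2)$, and
$$p=e+h*v\quad\text{on }(-\infty,0).\tag{25}$$

*Step 5: the system.* After a Fourier transformation, $\mathfrak T_t$ is multiplication by $e^{i\xi t}$ on $L^2(\mathbb R;\mathbb C^2)$. Define
$$Pz=\int\Phi(\xi)^{1/2}z(\xi)\,d\xi.$$
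Then $P\mathfrak T_tP^*=h(t)$ for $t\ge0$, and in particular $PP^*=I$. By (24) and $2\beta<1$,
$$\|P\mathfrak T_t-P\|^2\le C|t|^{2\beta}\int|\xi|^{2\beta}\operatorname{Re}G_*(i\xi)\,d\xi\le C|t|^{2\beta}\Big(1+\sum_k\delta_k^{\alpha-3}\xi_k^{2\beta}\Big).$$
The series converges by the choice of $\alpha$.

Put $z_*(\xi)=\frac1{2\pi}\Phi(\xi)^{-1/2}\hat e(i\xi)$. Since $e\in H^2$, (24) gives $z_*\in\mathcal D(\mathfrak A)$. Moreover, $P\mathfrak T_tz_*=e(t)$. For $t<0$,
$$z(t)=\mathfrak T_tz_*+\int_{-\infty}^t\mathfrak T_{t-a}P^*v(a)\,da$$
is a classical solution of $\dot z=\mathfrak Az+P^*v$, and $Pz=p$ by (25).

On $[t_{k_0+1},0)$ we have $|p|=1$, $\dot p\perp\nu(p)$ and $v=-\lambda\nu(p)$. After a shift of time, $z$ therefore solves (4). Since $\mathfrak A$ is skew-adjoint,
$$\frac d{dt}\|z(t)\|^2=2\lambda(t)=2\big((1-\vartheta)|t|\big)^{-\alpha}.$$
Hence $\|z(t)\|\to\infty$ as $t\uparrow0$. $\square$
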